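# Online learning of graph halfspaces with mistake bounds independent of the graph size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning of geodesic halfspaces in unweighted graphs, that is, of vertex sets that are closed under shortest paths together with their complement. Thiessen and Gärtner proposed a polynomial-time learner with mistake bound $\mathcal O(\mathrm{cbm}(G)^2\log d(G))$, where $d(G)$ is the diameter and $\mathrm{cbm}(G)$ is the largest $m$ such that $K_{2,m}$ is a minor of $G$. We lower this to $\omega(G)+\log(\mathrm{cbm}(G)+1)+\log d(G)$, where $\omega(G)\le \mathrm{cbm}(G)+2$ is the clique number. A second polynomial-time learner makes $\mathcal O(\eta(G)+\log d(G))$ mistakes, where $\eta(G)$ is the order of the largest clique minor. Both bounds are worst-case optimal up to constant factors. We also show that the optimal number of mistakes is at most polynomial in $\omega(G)$ and $d(G)$ alone, and that it can be linear in $d(G)$ on triangle-free graphs.

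**Keywords:** online learning · graph convexity · graph minors.

## 1 Introduction

We study how many mistakes are needed to predict the vertex labels of a known graph online when both classes are geodesically convex. Our bounds use only the clique number, the excluded minors and the diameter, and do not involve the number $n$ of vertices. The starting point is the bound $\mathcal O(\mathrm{cbm}(G)^2\log d(G))$ of Thiessen and Gärtner [14, Theorem 10]. We turn the product into a sum and, for bounded clique number, make the dependence on $\mathrm{cbm}(G)$ logarithmic (Theorem 7). We then obtain $\mathcal O(\log d(G))$ mistakes for every fixed excluded minor, not only for $K_{2,k}$ (Theorem 10). Finally, we bound the optimal number of mistakes without excluding any minor (Theorem 16). For this last bound we do not have a polynomial-time learner.

Finding a halfspace consistent with given labels is NP-hard [12], which is the main obstacle to running the Halving algorithm. Halfspaces can be listed in polynomial time on bipartite and planar graphs [7], and Nair [11] recently solved the consistency problem on weakly bridged, pseudo-modular and matroid basis graphs. Sokolov et al. [13] note that Halving makes $\mathcal O(\eta(G)\log n)$ mistakes and that no efficient algorithm was known to match this. Their efficient algorithm makes at most $3(\eta(G)+1)^4\ln n$ mistakes in the easier model where the learner picks the order of the vertices. For the subclass of monophonic halfspaces, Bressan et al. [2,3] achieve $\mathcal O(\mathrm{VC}\cdot\log n)$ mistakes in polynomial time, and $\mathcal O(\mathrm{VC}+\log n)$ in time exponential in the VC dimension. We borrow from work on halfspace separation [2,4,6,11] the idea of guessing one cut edge and propagating the labels it forces.

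## 2 Background

### 2.1 Online learning

Let $\mathcal H\subseteq 2^V$. In round $t$ an opponent presents $x_t\in V$, the learner predicts its label, and the true label $\ell_t\in\{+,-\}$ is revealed. All labels must be consistent with a *target* $H\in\mathcal H$, whose members are positive.

A *mistake tree* is a complete binary tree in which each inner node carries an element of $V$, its two outgoing edges carry the two labels, and each root-leaf path is consistent with a member of $\mathcal H$. The largest depth of such a tree is the *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$. It equals the best mistake bound of a deterministic learner with unlimited time [9]. Logarithms have base 2.

**Proposition 1 (Littlestone and Warmuth [10]).** *Let $0<\beta<1$. If one of $N$ learners makes at most $m$ mistakes, then their Weighted Majority with parameter $\beta$ makes at most $(\log N+m\log\frac1\beta)/\log\frac{2}{1+\beta}$ mistakes. For $\beta=1/2$ this is at most $2.41(\log N+m)$.*

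### 2.2 Graph convexity

Unless stated otherwise, $G=(V,E)$ is simple, connected and unweighted, with $n\ge2$ vertices. The *interval* between $x$ and $y$ is $I(x,y)=\{z\mid d(x,z)+d(z,y)=d(x,y)\}$. A set is *convex* if it contains the interval between any two of its vertices. It is a *halfspace* if its complement is convex too, and $\mathcal C_H$ denotes the set of halfspaces.

We abbreviate the clique number by $\omega$ and the *Hadwiger number* $\eta(G)$ by $\eta$. With $\mathrm{tw}$ denoting treewidth,
$$2\le\omega\le\eta\le\min\{\mathrm{tw}(G)+1,\ \mathrm{cbm}(G)+2\}.$$

## 3 Learning halfspaces efficiently

We first collect what can be deduced from one cut edge. We then analyse two prediction rules and finish with lower bounds. Table 1 gives an overview, in which $r(G)$ is the Radon number and $\mathcal S^*$ is a minimum cover of $V$ by shortest paths.

Table 1: Mistake bounds for halfspaces in unweighted graphs

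| | mistakes | time per round |
|---|---|---|
| Halving [14] | $\mathcal O(r(G)\log n)$ | no polynomial bound known |
| shortest path cover [14] | $\mathcal O(\lvert\mathcal S^*\rvert\log d(G))$ | polynomial, given $\mathcal S^*$ |
| tree-based [14] | $\mathcal O(\mathrm{cbm}(G)^2\log d(G))$ | $\mathcal O(n^2)$ |
| Theorem 7 | $\omega+\log(\mathrm{cbm}(G)+1)+\log d(G)$ | $\mathcal O(d(G)n^3)$ |
| Theorem 10 | $\mathcal O(\eta+\log d(G))$ | $\mathcal O(d(G)n^3)$ |
| Theorem 16 | $\mathcal O(\omega^2d(G)^2\log(\omega d(G)))$ | no polynomial bound known |

### 3.1 Propagating labels from a cut edge

The following is a form of the shadow closure of Chepoi [4].

**Definition 2.** *A pair $(A,B)$ of vertex sets is* closed *if the following rules, and those with $A$ and $B$ exchanged, hold whenever $z\in I(w,w')$:*

- *(R1) if $w,w'\in A$, then $z\in A$;*
- *(R2) if $w\in B$ and $z\in A$, then $w'\in A$.*

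*A* state *is a closed pair $S=(A,B)$ of disjoint sets that has a* cut edge, *that is, an edge $ab$ with $a\in A$ and $b\in B$. The vertices in $A\cup B$ are* decided *and those in $U=V\setminus(A\cup B)$ are* free.

The *closure* of a pair is the smallest closed pair containing it. It takes $\mathcal O(n^3)$ time to compute, because each added vertex occurs in $\mathcal O(n^2)$ rules. A halfspace $H$ *agrees* with $(A,B)$ if $A\subseteq H$ and $B\cap H=\emptyset$. It then agrees with the closure, since $(H,V\setminus H)$ is closed.

For a state $S$ and a vertex $x$, let $S_+=(A_+,B_+)$ be the closure of $(A\cup\{x\},B)$, and $S_-=(A_-,B_-)$ that of $(A,B\cup\{x\})$. If these are states, $U_+$ and $U_-$ denote their free vertices.

All our learners share an *opening phase*. They predict $+$ on $x_1$, and then predict $\ell_1$ until this is wrong. This costs at most two mistakes and yields a shortest path $p_0,\dots,p_k$ from a positive to a negative vertex. The *initial states* are those closures of the pairs $(\{p_{i-1}\},\{p_i\})$ that are states. There are at most $d(G)$ of them, and the target agrees with one.

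Two vertices are *linked* in $S$ if they can be named $y,z$ so that one of the following holds:

- (L1) $z\in I(y,a)\cap I(y,b)$ for some $a\in A$ and $b\in B$;
- (L2) $z\in I(y,a)$ and $y\in I(z,a')$, where $a,a'$ are both in $A$ or both in $B$;
- (L3) $I(y,z)$ meets both $A$ and $B$.

Each condition combines two of the binary constraints in [11]. The *classes* of $S$ are the components of the link relation on $U$, and $c(S)$ is their number. The *blocks* of $S$ are the components of the graph on $U$ formed by the edges of $G$ whose ends satisfy (L1).

**Lemma 3.** *Let $y,z$ be linked in $S$, and let $S'$ be a state containing $S$. Then $y,z$ are linked in $S'$ by the same condition, and they are both free or both decided in $S'$. If decided, they lie on the same side for (L1) and (L2), and on opposite sides for (L3).*

*Proof.* The conditions persist when $A$ and $B$ grow. For (L1), rule (R1) passes the side of $y$ to $z$, and (R2) passes that of $z$ to $y$. For (L2) with $a,a'\in A$, rule (R1) passes membership in $A$ in both directions, and (R2) does so for $B$. For (L3), apply (R2). □

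Hence a block of $S$ is either decided entirely on one side of $S'$, or contained in a block of $S'$. Likewise, a class is decided entirely or contained in a class of $S'$. Part (i) of the next lemma is also in [11].

**Lemma 4.** *Let $ab$ be a cut edge of a state $S$ and let $y$ be free.*

- *(i) $d(y,a)=d(y,b)$.*
- *(ii) Every shortest path from $y$ to $a$ consists of vertices of the block of $y$, followed by vertices of $A$. The same holds for $b$ and $B$.*
- *(iii) The block of $y$ contains some $x\in I(y,a)$ that has a neighbour in $A\cap I(x,a)$ and a neighbour in $B\cap I(x,b)$.*

*Moreover, $c(S)\le\mathrm{cbm}(G)$.*

*Proof.* If $y$ were closer to $a$, then $a\in I(b,y)$ and (R2) would give $y\in A$. By symmetry (i) follows. A shortest $y$-$a$-path avoids $B$ by (R2), and never leaves $A$ by (R1). Consecutive free vertices on it satisfy (L1) by (i), which proves (ii).

For (iii), take the vertex $x$ of the block that lies in $I(y,a)$ and is closest to $a$. By (i) and (ii), a free neighbour closer to $a$ or to $b$ would contradict this choice. So the neighbours of $x$ closer to $a$ lie in $A$, and those closer to $b$ lie in $B$.

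Finally, $A$ and $B$ are convex and hence connected. Contracting each and keeping one such $x$ per class gives a $K_{2,c(S)}$ minor. □

### 3.2 Logarithmic dependence on cbm(G)

We show that the two possible labels of a vertex divide the classes between them, with an overlap of at most $\omega-2$. Let $S$ be a state and $x$ a vertex such that $S_+$ and $S_-$ are both states. Call $y\in U_+\cap U_-$ *shared* if its class in $S_+$ and its class in $S_-$ are both contained in $U_+\cap U_-$. This pair of classes is the *type* of $y$.

**Lemma 5.** *The shared vertices have at most $\omega-2$ types.*

*Proof.* A vertex linked to a shared vertex in $S_+$ or $S_-$ lies in $U_+\cap U_-$. If it is linked to it in both, for instance because it is linked to it in $S$, then it is shared and has the same type.

Let $X=A_+\cap B_-$. Then $x\in X\subseteq U$, and $X$ is closed under (L1) links of $S$ by Lemma 3. We will use the following fact.

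$(*)$ *If $q\in X$, $y$ is shared and $w\in A\cup B$, then none of $q,y,w$ lies in the interval between the other two.*

Indeed, let $w\in A$. Then $y\in I(q,w)$ gives $y\in A_+$, while $q\in I(w,y)$ gives $y\in B_-$, and $w\in I(q,y)$ gives $y\in A_-$. Each is impossible, and the case $w\in B$ is symmetric.

A *fan* is a vertex $q\in X$ together with neighbours $y_1,\dots,y_k$ that are shared and have distinct types, where $k\ge0$. Fix a cut edge $uv$ of $S$ with $u\in A$. Choose a fan with $k$ maximum and, subject to this, with $d(u,q)$ minimum.

*Step 1: $k\le\omega-2$.* By $(*)$, every vertex of $A\cup B$ is equidistant from $q,y_1,\dots,y_k$. Let $a$ be a vertex of $A\cap I(u,q)$ closest to $q$, and let $\delta=d(a,q)$. Then $a\in I(u,y_i)$ for all $i$.

Let $q'$ and $y_i'$ be neighbours of $a$ at distance $\delta-1$ from $q$ and $y_i$, respectively. If one of them were in $A$, it would be at distance $\delta-1$ from $q$, contradicting the choice of $a$. By Lemma 4(ii) they therefore lie in the blocks of $q$ and $y_i$. So $q'\in X$, and $y_i'$ has the type of $y_i$.

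By $(*)$ we have $a\notin I(q',y_i')$, so $q'$ and $y_i'$ are adjacent. We have found a fan of size $k$ with $d(u,q')=d(u,q)-\delta+1$. Hence $\delta=1$, and $a$ is adjacent to $q,y_1,\dots,y_k$.

Since $d(u,\cdot)=d(v,\cdot)$ on $X$, the symmetric argument gives a common neighbour $b\in B$ of these vertices. Two non-adjacent $y_i$ would now be linked by (L3). Thus $\{a,q,y_1,\dots,y_k\}$ is a clique.

*Step 2: the fan contains every type.* Suppose that some type is missing. Choose a shared vertex $y$ of this type that minimises $D=d(y,q)$. As $k$ is maximum, $D\ge2$.

The edge $aq$ is a cut edge of $S_-$, and $qb$ is one of $S_+$. So every vertex of $U_+\cap U_-$, including $y$, is equidistant from $a,q,b$. We also have $d(y,y_i)=D$, because distance $D-1$ would link $y$ and $y_i$ in $S$ by (L1), and distance $D+1$ by (L3).

Say that a neighbour of $y$ *approaches* $w\in\{a,q,b,y_1,\dots,y_k\}$ if its distance from $w$ is $D-1$. Otherwise that distance is at least $D$.

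(a) *No neighbour of $y$ approaches two of $a,q,b$.* Such a neighbour would be linked to $y$ by (L1) in $S_+$ or $S_-$. It would lie in $U_+\cap U_-$ and so approach all three. Then it would be linked to $y$ in $S$, contradicting the choice of $y$.

Now let $q'$ be a neighbour of $y$ that approaches $q$. By (a), $d(q',a)=d(q',b)=D$. So $q\in I(q',a)\cap I(q',b)$ and $q'\in X$. Moreover $d(q',y_i)\ge D$, as otherwise $y_i\in I(q',a)$, contradicting $(*)$.

(b) *A neighbour $p$ of $y$ that approaches $a$ lies in $A_-$ and is adjacent to $q'$. One that approaches $b$ lies in $B_+$ and is adjacent to $q'$.* We prove the first statement, the second being symmetric. By (a), $p\ne q'$ and $a\in I(q,p)$, so (R2) gives $p\in A_-$. If $p$ and $q'$ were non-adjacent, we would have $y\in I(p,q')$ and $p\in I(y,a)$ with $a,q'\in A_+$. This is an (L2) link in $S_+$, which would imply $p\in U_-$.

Let $r_i$ be a neighbour of $y$ that approaches $y_i$. If $r_i$ approached $a$, then (b) would give $r_i\in A_-\cap I(q',y_i)$, and (R2) would give $y_i\in A_-$. So $r_i$ does not approach $a$, and by symmetry it does not approach $b$. Hence $y_i\in I(r_i,a)\cap I(r_i,b)$, and $r_i$ is shared with the type of $y_i$. In particular $r_i\ne q'$.

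Suppose that $d(r_i,q')=2$. Take neighbours $p,p'$ of $y$ that approach $a$ and $b$, respectively. By (b), $pq'$ is a cut edge of $S_-$ and $q'p'$ is one of $S_+$. So $r_i$ has distance 2 from each of $p,q',p'$, and $y$ lies in all three intervals. Then $y$ and $r_i$ are linked by (L1) in both $S_-$ and $S_+$, although their types differ.

Thus every $r_i$ is adjacent to $q'$, and $q'$ with $r_1,\dots,r_k,y$ is a larger fan. This contradiction completes the proof. □

**Corollary 6.** *If $S_+$ and $S_-$ are states, then $c(S_\pm)\le c(S)-1$ and*
$$c(S_+)+c(S_-)\le c(S)+\omega-3 .$$

*Proof.* The vertex $x$ is free in $S$, and its class is decided in both states. This gives the first claim.

Let $\mathcal P_\pm$ be the partition of $V$ into the classes of $S_\pm$ and the set of its decided vertices. Form a bipartite graph on $\mathcal P_+$ and $\mathcal P_-$ by joining parts that intersect. It has $c(S_+)+c(S_-)+2$ nodes. It has at most $c(S)$ edges, because each class of $S$ lies in one intersection, and the class of $x$ lies in the same one as $A\cup B$.

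One component contains both decided parts. In any other component, every edge is the type of a shared vertex. So there are at most $\omega-1$ components by Lemma 5. The number of nodes is at most the number of edges plus the number of components, as required. □

For an integer $j\ge0$ define the weight
$$\phi_j(c)=\begin{cases}2^c&\text{if }c\le j,\\ 2^j(c-j+1)&\text{if }c\ge j.\end{cases}$$
Put $\phi_j(S)=\phi_j(c(S))$ for a state $S$, and $\phi_j(S)=0$ for any other pair. The learner adapts $j$, so it need not know $\omega$ or $\mathrm{cbm}(G)$.

**Algorithm 1:** Halving on states

1. Run the opening phase. Let $\Sigma$ be the list of initial states, and set $j=0$.
2. In each later round $t$:
   - compute $S_+$ and $S_-$ with $x=x_t$ for every $S\in\Sigma$;
   - while some $S\in\Sigma$ has $\phi_j(S_+)+\phi_j(S_-)>\phi_j(S)$, increase $j$ by one;
   - predict a label $\ell$ that maximises $\sum_{S\in\Sigma}\phi_j(S_\ell)$;
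   - replace each $S$ by $S_{\ell_t}$, and discard the pairs that are not states.

**Theorem 7.** *Algorithm 1 takes $\mathcal O(d(G)n^3)$ time per round and makes at most*
$$\omega(G)+\log(\mathrm{cbm}(G)+1)+\log d(G)$$
*mistakes on the halfspaces of $G$. If started with $j=n$ instead, it makes at most $\mathrm{cbm}(G)+2+\log d(G)$ mistakes.*

*Proof.* We first show that $\phi_j(S_+)+\phi_j(S_-)\le\phi_j(S)$ whenever $j\ge\omega-2$. If at most one of $S_\pm$ is a state, this follows from Lemma 3 and the monotonicity of $\phi_j$. Otherwise write $c=c(S)$ and $c_\pm=c(S_\pm)$, and apply Corollary 6.

- If $c\le j$, the sum is at most $2\cdot2^{c-1}=\phi_j(c)$.
- If $c_+,c_-\ge j$, it equals $2^j(c_++c_--2j+2)\le2^j(c-j+1)=\phi_j(c)$.
- In the remaining case, it is at most $2^j+\phi_j(c-1)=\phi_j(c)$.

Thus $j$ is increased at most $\omega-2$ times.

Let $W=\sum_{S\in\Sigma}\phi_j(S)$. Initially $W\le d(G)(\mathrm{cbm}(G)+1)$ by Lemma 4. Since $\phi_{j+1}\le2\phi_j$, each increase of $j$ at most doubles $W$. Replacing the states never increases $W$, and after a mistake it at least halves $W$. Some state always agrees with the target, so $W\ge1$. Adding the two mistakes of the opening phase gives the first bound.

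If we start with $j=n$, then $j$ never changes and initially $W\le d(G)2^{\mathrm{cbm}(G)}$. This gives the second bound. Closures and links take $\mathcal O(n^3)$ time per state. □

### 3.3 Efficient algorithms for graphs with bounded Hadwiger number

Even planar graphs of diameter two can have arbitrarily large $\mathrm{cbm}(G)$. We therefore give a second rule, whose mistakes build a clique minor. The use of connected sets that are adjacent to everything still undecided is in the spirit of [1].

**Algorithm 2:** Prediction from a single state $S$

1. Compute $S_+$ and $S_-$ with $x=x_t$.
2. If exactly one of them is a state, predict its sign.
3. If both are states, predict $+$ if $U_-\cap B_+=\emptyset$, and $-$ otherwise.
4. Replace $S$ by $S_{\ell_t}$.

In all cases not covered, the prediction is arbitrary.

**Lemma 8.** *Let the vertices of a graph $F$ be partitioned into parts $P_1,\dots,P_M$ of size one or two. Suppose that for all $i<j$, every vertex of $P_j$ has a neighbour in $P_i$. Then $\eta(F)\ge M/3$.*

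*Proof.* We use induction, the case $M\le3$ being trivial. Let $C$ be a component of $F-P_1$ that meets $P_M$. It meets each of $P_2,\dots,P_M$ and satisfies the hypothesis with $M-1$ parts. If one vertex of $P_1$ is adjacent to all of $C$, add it to a largest clique minor of $C$.

Otherwise $P_1=\{p,p'\}$, and the neighbourhoods of $p$ and $p'$ in $C$ are non-empty and cover $C$. As $C$ is connected, these neighbourhoods intersect or are joined by an edge. So there is a $p$-$p'$-path with at most two inner vertices, all in $C$.

Delete from $C$ the parts that contain these inner vertices. The rest satisfies the hypothesis with at least $M-3$ parts, and each of its vertices has a neighbour on the path. The path is thus one more branch set. □

**Lemma 9.** *Started from a state that agrees with the target, Algorithm 2 makes at most $3(\eta-2)$ mistakes.*

*Proof.* The state always agrees with the target, so mistakes occur only in line 3. Consider one, and let $S'$ be the new state, with free set $U'$. By Lemma 4(iii), the block of $x_t$ contains a vertex $w$ with neighbours in $A$ and in $B$. As $w\in A_+\cap B_-$, rule (R2) gives
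$$I(w,y)\subseteq U\quad\text{for all }y\notin A_-\cup B_+ .\tag{1}$$

If we predicted $+$, then $U'=U_-$ is disjoint from $A_-\cup B_+$. So (1) applies to every $y\in U'$. In this case put $z=w$.

If we predicted $-$, then $U'=U_+$, and $U_-\cap B_+$ is a non-empty union of blocks of $S$. Choose in it a vertex $z$ with neighbours in $A$ and in $B$. Now (1) applies to every $y\in U'\setminus A_-$. For $y\in U'\cap A_-$ we have $I(z,y)\subseteq U$ instead. Indeed, by (R2) a vertex of $A$ in this interval would give $y\in A_+$, and a vertex of $B$ would give $z\in B_-$.

In both cases, *record* the one or two components of $G[U\setminus U']$ that contain $w$ and $z$. Each contains a block of $S$. Both $w$ and $z$ are ends of cut edges of $S'$, and every $y\in U'$ has a shortest path inside $U$ to one of them. By Lemma 4(ii), every block of $S'$ therefore has a neighbour in one of the recorded sets.

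Suppose there are $M$ mistakes. All recorded sets are connected and pairwise disjoint. A set recorded at some mistake contains a block of every earlier state. So, for each earlier mistake, it has a neighbour in a set recorded there. Contracting the recorded sets and applying Lemma 8 gives a clique minor of order at least $M/3$.

Each recorded set also contains a block of the starting state, and so has neighbours in both sides of that state. These two sides are two further branch sets. Hence $\eta\ge M/3+2$. □

**Theorem 10.** *The halfspaces of $G$ can be learned in $\mathcal O(d(G)n^3)$ time per round with at most $7.23\,\eta(G)+2.41\log d(G)$ mistakes.*

*Proof.* After the opening phase, run Algorithm 2 from each initial state, and combine the predictions by Weighted Majority. Proposition 1 and Lemma 9 bound the number of mistakes by $2+2.41(\log d(G)+3(\eta-2))$. □

For $d(G)\ge16$, the choice $\beta=1/\log d(G)$ gives $\log d(G)+\mathcal O(\eta\log\log d(G))$ mistakes. For a fixed excluded minor, the leading term is thus the same as on a path.

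### 3.4 Lower bounds

Our first example shows that Theorem 10 is optimal up to a constant factor. It also shows that the second bound of Theorem 7 is optimal up to two mistakes.

**Proposition 11.** *For all $k\ge3$ and $D\ge1$ there is a graph with $\omega=\eta=\mathrm{cbm}(G)+2=k$ and diameter $D$ such that $\mathrm{Ldim}(\mathcal C_H)\ge k-2+\lfloor\log D\rfloor$.*

*Proof.* Take a path with $D$ edges, and complete each edge to a $K_k$ with $k-2$ new vertices. The parameters are as claimed, because every 2-connected minor is a minor of one clique. The opponent forces $\lfloor\log D\rfloor$ mistakes by binary search for the cut edge of the path. The other $k-2$ vertices in the clique of this edge can then be labelled arbitrarily. □

Next, the term $\log(\mathrm{cbm}(G)+1)$ cannot be dropped from Theorem 7. The construction resembles a lamplighter graph.

**Theorem 12.** *For every $k\ge1$ there is a triangle-free graph with $2^{\mathcal O(k)}$ vertices, diameter at most $4k+3$, and $\mathrm{Ldim}(\mathcal C_H)\ge k$.*

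*Proof.* Order the nodes of the complete binary tree of depth $k$ so that ancestors are larger, and add a least element $\bot$. The elements above any $s\ne\bot$ form a chain.

The *main vertices* are the pairs $(R,s)$, where $R$ is a chain containing $\bot$ and the root, and $s\in R$. We call $s$ the *position*. Main vertices are joined by internally disjoint paths of three kinds:

- a *step*, of length 1, joins $(R,s)$ and $(R,s')$ if $s,s'$ are consecutive in $R$;
- a *toggle*, of length 2, joins $(R,s)$ and $(R',s)$ if $|R\triangle R'|=1$;
- a *swap*, of length 3, joins $(R,\bot)$ and $(R',\bot)$ if $R'$ arises from $R$ by replacing one element by an element incomparable to it.

Inner vertices of toggles and swaps inherit the position of their ends. The graph is triangle-free. There are at most $4^k$ chains, so it has $2^{\mathcal O(k)}$ vertices.

For main vertices $(R,s)$ and $(R',s')$, let $\rho=|R\triangle R'|$, and let $\kappa$ count the elements of $R\cap R'$ strictly between $s$ and $s'$. We claim that
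$$d\big((R,s),(R',s')\big)\le2\rho+\kappa+1.\tag{2}$$
To see this, first remove all of $R\setminus R'$ except $s$. If $s,s'$ are comparable, add $s'$ if it is missing, and walk to it in at most $\kappa+1$ steps. If they are incomparable, step to $\bot$, swap $s$ for $s'$, and step to $s'$. Then perform the remaining toggles. This proves (2). Since $2\rho+\kappa\le4k$ and every other vertex is adjacent to a main vertex, the diameter is at most $4k+3$.

Consider a shortest path between main vertices. Suppose an upward step is followed by a downward step with only toggles between them. This subpath has length at least $2\rho+2$, while its ends have $\kappa=0$. That contradicts (2). So the position first weakly decreases and then weakly increases.

Suppose that steps occur in both directions and that the end positions are comparable, say $s\le s'$. Then $s\neq\bot$. Let $\sigma$ be the number of steps, and $\nu$ the number of elements whose membership in the chain changes more than once. Let $\pi$ count the swaps in which both elements change only once along the path. The length of the path is at least
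$$\sigma+2\rho+\nu-\pi .\tag{3}$$
Indeed, after adding $\pi$ to the length, we can charge 2 to each element that changes once, and 1 per change to every other element. An element that changes $m\geq2$ times thus receives $m$, which is at least 3 if it lies in $R\triangle R'$.

The ascent visits each of the $\kappa$ common elements that is not counted by $\nu$. Now let a swap counted by $\pi$ replace $e\in R\setminus R'$ by $e'\in R'\setminus R$. The element $s'$ is comparable to $e'$. It is also comparable to $e$, because $e$ is comparable to $s$ and $\bot\ne s\le s'$. As $e,e'$ are incomparable, $s'>e'$. The swap takes place at $\bot$, so the ascent visits $e'$ as well.

Counting also one downward step and the step into $s'$, we get $\sigma+\nu\ge\kappa+\pi+2$. Then (3) contradicts (2). So along every shortest path between main vertices, either the position is monotone, or it decreases and then increases between incomparable ends.

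For a leaf $\lambda$, let $H_\lambda$ consist of the vertices with position at least $\lambda$. A path as just described crosses between $H_\lambda$ and its complement at most once. Only steps cross, and their ends are main vertices, so the same holds for all shortest paths. Hence $H_\lambda$ is a halfspace.

The opponent now descends the tree. At each node it presents a vertex whose position is the left child, and the label determines in which child it continues. This is a mistake tree of depth $k$. □

Let $2\le w\le m$ and $D\ge\log m$. Cliques, paths and Theorem 12 show that, among graphs with $\omega\le w$, $\mathrm{cbm}(G)\le m$ and $d(G)\le D$, the largest Littlestone dimension is $\Omega(w+\log m+\log D)$. This matches Theorem 7.

## 4 Learning without excluded minors

Theorem 12 rules out a bound of $\mathcal O(\omega+\log d(G))$. We now show that a polynomial in $\omega$ and $d(G)$ still suffices. Fix an edge $uv$, and let $\mathcal F$ be the set of halfspaces that contain $u$ but not $v$.

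### 4.1 Ladders are short

A *ladder* of length $t$ consists of $H_0,\dots,H_t\in\mathcal F$ and vertices $z_1,\dots,z_t$ such that $z_i\in H_j$ if and only if $i\le j$.

**Lemma 13.** *Every ladder has length less than $(\omega-1)d(G)$.*

*Proof.* Let $t\ge1$. For $0\le i\le t+1$, let $C_i$ be the set of vertices that lie in $H_j$ exactly for $j\ge i$. Then $u\in C_0$, $z_i\in C_i$ and $v\in C_{t+1}$. An *$(i,k)$-edge* is an edge $ab$ with $a\in C_i$ and $b\in C_k$. We begin with a projection property.

(P) *Let $ab$ be an $(i,k)$-edge and $w\in C_l$ with $i<l<k$. Then $d(w,a)=d(w,b)$, and some $x\in C_l\cap I(w,a)$ has neighbours $x'\in C_i\cap I(x,a)$ and $x''\in C_k\cap I(x,b)$.*

The halfspaces $H_i,\dots,H_{k-1}$ agree with the closure of $(\{a\},\{b\})$. So this closure is a state, and $w$ is free in it because $w\in H_l\setminus H_{l-1}$. Lemma 4 gives the equality of distances and vertices $x,x',x''$, which these halfspaces label like $w,a,b$, respectively. Every other $H_j$ gives $w,a,b$ a common label, and by convexity gives it to $x,x',x''$ too. This proves (P). Applying (P) at most twice, starting from $uv$, yields an $(i,k)$-edge for all $i<k$.

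An *$[r,s]$-path* is a path $w_r,\dots,w_s$ with $w_l\in C_l$. Let $ab$ be an $(i,k)$-edge with $i<r\le s<k$. For $r\le l<s$, convexity of $H_l$ and of its complement gives $d(a,w_l)\le d(a,w_{l+1})$ and $d(b,w_{l+1})\le d(b,w_l)$. By (P), all vertices of the path thus have one common distance from $a$ and $b$. We call it the *level* of the path over $ab$.

*Claim. If an $[r,s]$-path has minimum level over $ab$, then $w_r$ has a neighbour in $C_i$ closer to $a$, and $w_s$ has a neighbour in $C_k$ closer to $b$.*

We use induction on $s-r$, for all edges $ab$ at once. For $r=s$ this is (P). Let $r<s$, and let $\lambda$ be the level. Apply (P) to $w_s$ to obtain an $(i,s)$-edge $x'x$, and put $L=d(x,a)$. Since $d(w_s,x)=\lambda-L$, the subpath $w_r,\dots,w_{s-1}$ has level at most $\lambda-L+1$ over $x'x$.

Let $\mu$ be the minimum level of an $[r,s-1]$-path over $x'x$. By induction, a path of that level extends to an $[r,s]$-path ending at distance $\mu-1$ from $x$. Hence $\lambda\le\mu-1+L$. So our subpath has the minimum level $\mu=\lambda-L+1$.

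By induction again, $w_r$ has a neighbour in $C_i$ at distance $\mu-1$ from $x'$. Its distance from $a$ is at most $(\mu-1)+(L-1)=\lambda-1$. The statement about $w_s$ is symmetric, and the claim follows.

Applied to an $(r-1,s+1)$-edge, the claim shows that an $[r-1,s+1]$-path exists whenever an $[r,s]$-path does. Starting from a vertex or an edge in the middle, we obtain a $[1,t]$-path $w_1,\dots,w_t$.

Let $a_0b_0=uv$. For $i=1,\dots,t$, apply (P) to $a_{i-1}b_{i-1}$ and $w_i$, and let $a_ib_i$ be the resulting $(i,t+1)$-edge $xx''$. Put $L_i=d(a_i,a_{i-1})=d(a_i,b_{i-1})\ge1$. Then
$$d(w_1,a_1)\le d(G)-L_1,\qquad d(w_i,a_i)\le d(w_{i-1},a_{i-1})+1-L_i\quad(i\ge2).$$
Summing gives $\sum_i(L_i-1)\le d(G)-1$. So at most $d(G)-1$ indices have $L_i\ge2$.

If $L_i=1$, then $b_i=b_{i-1}$. A run of $m$ consecutive such indices therefore gives $m+1$ vertices of $H_t$ with a common neighbour outside $H_t$. By convexity these $m+2$ vertices form a clique, so $m\le\omega-2$. Altogether $t\le d(G)-1+d(G)(\omega-2)$. □

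### 4.2 From ladders to mistakes

The general theorem of Hodges [8] on trees and ladders would now give an exponential bound. Lemma 5 allows us to do better, because it provides an uncrossing property similar to structural submodularity [5].

Let $\mathcal L$ consist of the sets $[y]=\{H\in\mathcal F\mid y\in H\}$ for $y\in V$, together with their complements in $\mathcal F$. A set is *constant* on a subfamily of $\mathcal F$ if it contains all or none of it.

**Lemma 14.** *For each $X\in\mathcal L$ there is a partition of $\mathcal F\setminus X$ into at most $2^\omega$ cells such that every $Y\in\mathcal L$ satisfies one of the following:*

- *(i) $X\cap Y\in\mathcal L$ or $X\setminus Y\in\mathcal L$;*
- *(ii) $Y\setminus X\in\mathcal L$ or $Y\cup X\in\mathcal L$;*
- *(iii) $Y$ is constant on every cell.*

*Proof.* If $X\in\{\emptyset,\mathcal F\}$, then (i) holds. Otherwise, by symmetry, let $X=[x]$ and $Y=[y]$. Let $S$ be the closure of $(\{u\},\{v\})$. The members of $X$ agree with $S_+$ and the other members of $\mathcal F$ agree with $S_-$, so both are states.

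If $y$ is decided in $S_+$, then $Y$ is constant on $X$ and (i) holds. Suppose the $S_+$-class of $y$ contains a vertex $z$ decided in $S_-$. Then $[z]$ or its complement is a subset of $X$, and by Lemma 3 it equals $X\cap Y$ or $X\setminus Y$. So (i) holds again. Exchanging $S_+$ and $S_-$ in these two cases gives (ii).

In all remaining cases $y$ is shared. Choose one shared vertex of each type, and partition $\mathcal F\setminus X$ by the labels of the chosen vertices. Lemmas 3 and 5 give (iii) and the number of cells. □

A *signed ladder* of length $t$ in $\mathcal G\subseteq\mathcal F$ consists of $H_0,\dots,H_t\in\mathcal G$ and $Y_1,\dots,Y_t\in\mathcal L$ such that $H_j\in Y_i$ if and only if $i\le j$. We may delete any $Y_i$ together with $H_i$. We may also *reverse* it, by reversing both orders and complementing all $Y_i$.

After a possible reversal, at least half of the sets have the form $[z]$. By Lemma 13, every signed ladder is therefore shorter than $\tau=2\omega d(G)$. Put $\varepsilon=1/(4\tau^2)$ and $K=3\cdot2^{\omega+1}\varepsilon^{-\tau}$.

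**Lemma 15.** *Let $N\ge1$ and $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\ge KN$. Suppose that every subset of $\mathcal G$ of size at least $N$ has a signed ladder of length $t$. Suppose also that some $X\in\mathcal L$ contains between one third and two thirds of $\mathcal G$. Then $\mathcal G$ has a signed ladder of length $t+1$.*

*Proof.* Start with $Z=X$. As long as possible, replace $Z$ by a proper subset $Z'\in\mathcal L$ with $|Z'\cap\mathcal G|\ge\varepsilon|Z\cap\mathcal G|$. A strictly decreasing chain of non-empty proper members of $\mathcal L$ yields a signed ladder, so this stops after fewer than $\tau$ replacements.

Call the result $X_Q$, and obtain $X_P$ from $\mathcal F\setminus X$ in the same way. The sets $P=X_P\cap\mathcal G$ and $Q=X_Q\cap\mathcal G$ each have size at least $2^{\omega+1}N$.

Partition $P$ by the cells that Lemma 14 gives for $X_Q$. Within each cell, greedily choose signed ladders of length $t$ with disjoint sets of halfspaces, until fewer than $N$ halfspaces remain. These ladders cover at least half of $P$.

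A set $Y$ of such a ladder violates (iii). If it satisfies (ii), replace it by $Y\setminus X_Q$ or $Y\cup X_Q$, which leaves it unchanged on $P$ and makes it constant on $Q$. If it satisfies (i), the subset of $X_Q$ given there is either all of $X_Q$ or has fewer than $\varepsilon|Q|$ members in $Q$. So each set of these ladders is now constant on $Q$ with at most $\varepsilon|Q|$ exceptions. Do the same with $P$ and $Q$ exchanged.

Choose one ladder from each side, uniformly and independently. There are at least $|Q|/(2t+2)$ disjoint ladders in $Q$. So the chosen one contains an exception of a set of the ladder in $P$ with probability at most $2t(t+1)\varepsilon<1/2$. The same holds in the other direction. Hence there are two ladders such that every set of either is constant on the halfspaces of the other.

By reversing and deleting, keep at least $t/2$ sets of the ladder in $P$ that contain all halfspaces of the ladder in $Q$. Likewise, keep at least $t/2$ sets of the ladder in $Q$ that contain no halfspace of the ladder in $P$. The first ladder, followed by the set $X$ and then the second ladder, is a signed ladder of length at least $t+1$. □

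**Theorem 16.** *Every unweighted connected graph satisfies*
$$\mathrm{Ldim}(\mathcal C_H)=\mathcal O\big(\omega^2d(G)^2\log(\omega d(G))\big).$$

*Proof.* Take a mistake tree of depth $k$ for $\mathcal F$, and identify each leaf with a halfspace consistent with its path. These halfspaces are distinct. We show that any set $\mathcal G$ of at least $K^t(3/2)^m$ leaves below a node of height $m$ has a signed ladder of length $t$.

We use induction on $t$ and then on $m$. The case $t=0$ is trivial. For $t\ge1$ we have $|\mathcal G|>1$, so $m\ge1$. If one child has at least two thirds of $\mathcal G$ below it, we pass to that child. Otherwise Lemma 15 applies with $N=K^{t-1}(3/2)^m$ and $X=[x]$, where $x$ is the vertex at the node.

There is no signed ladder of length $\tau$, so $2^k<K^\tau(3/2)^k$. Thus $\mathrm{Ldim}(\mathcal F)=\mathcal O(\tau\log K)=\mathcal O(\tau^2\log\tau)$. To learn $\mathcal C_H$, run the opening phase, and apply Proposition 1 to optimal learners for the at most $d(G)$ candidate edges $uv$. □

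## 5 Discussion

*Comparison to earlier bounds.* On unweighted graphs, Theorem 7 improves all three earlier rows of Table 1. A clique has no Radon partition, so $\omega<r(G)$ and our bound is below $r(G)+2\log n$. We also have $\omega\le2|\mathcal S^*|$ and $n\le|\mathcal S^*|(d(G)+1)$, so it is $\mathcal O(|\mathcal S^*|+\log d(G))$. Halving can still be better when the VC dimension is much smaller than $\omega$, and the tree-based algorithm is faster per round.

Our proofs do not use [14, Theorem 10]. Its analysis counts the cut edges of a shortest path tree, and this count depends on the tree. In the $2\times k$ grid, where $\mathrm{cbm}(G)=2$, the tree formed by one row and all rungs has $k$ cut edges when the target is a row. Theorem 7 implies the mistake bound stated there without any choice of tree.

*Edge weights.* Theorems 7 and 10 do not extend to weighted graphs, where $d(G)$ is the largest number of edges on a shortest path. On the vertices $0,\dots,2^k$, join consecutive multiples of $2^j$ by an edge of weight $2^j+1/(2k)$, for $0\le j\le k$. This graph is outerplanar, so $\mathrm{cbm}(G)\le2$.

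Any $x,y$ are joined by a monotone path with at most $2k$ edges, and hence of weight at most $|x-y|+1$. A non-monotone path has weight at least $|x-y|+2$. So shortest paths are monotone, $d(G)\le2k$, and every initial segment is a halfspace. Binary search then forces $k\ge d(G)/2$ mistakes.

## 6 Conclusion

We gave two polynomial-time learners for geodesic halfspaces in unweighted graphs. Their mistake bounds are $\omega+\log(\mathrm{cbm}(G)+1)+\log d(G)$ and $\mathcal O(\eta+\log d(G))$, and both are worst-case optimal in their parameters up to constant factors. In terms of clique number and diameter alone, the worst-case Littlestone dimension lies between $\Omega(\omega+d(G))$ and $\mathcal O(\omega^2d(G)^2\log(\omega d(G)))$. It remains open to close this gap, and to achieve a bound polynomial in $\omega$ and $d(G)$ in polynomial time.
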